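# The approximation threshold of fair allocation with perfect conflict graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fair $k$-Division Under Conflicts, the items are the vertices of a graph, each of $k$ agents receives an independent set, and the smallest profit is to be maximized. For constant $k$, the problem has approximation schemes on several graph classes, but it is strongly NP-hard on bipartite graphs when $k\ge2$. We determine the infimum of the ratios that can be achieved in polynomial time for every constant $k$. Assuming the Small Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, this threshold is exactly $4$ for perfect graphs and for comparability graphs, and exactly $2$ for bipartite graphs.

More generally, an $\alpha$-approximation for Weighted Independent Set gives a $(1+\sqrt\alpha)^2$-approximation for every constant $k$. Under the same assumptions, this dependence is optimal for every positive integer $\alpha$. The algorithms are unconditional. Their main tool is a constructive analogue of the Marcus–Spielman–Srivastava theorem for nonnegative, nonsymmetric matrices.

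## 1 Introduction

Suppose that indivisible items are to be shared among several agents, and that certain pairs of items may not go to the same agent. Chiarelli, Krnc, Milanič, Pferschy, Pivač and Schauer [10] modelled these restrictions by a conflict graph. They asked how its structure affects the complexity of maximizing the profit of the least satisfied agent.

With one agent, this is the Weighted Independent Set problem. The question is therefore how much harder it is to serve several agents fairly than to serve one. Perfect graphs are the natural test case: one agent can be served optimally in polynomial time [14], while two agents already make the problem strongly NP-hard [10]. We answer the question in terms of approximation ratios.

### 1.1 Problem definitions

A *partial $k$-coloring* of a graph is a tuple $(X_1,\dots,X_k)$ of pairwise disjoint independent sets. Given profit functions $p_1,\dots,p_k$, its *satisfaction level* is $\min_j p_j(X_j)$, where $p_j(X)=\sum_{v\in X}p_j(v)$.

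> **Fair $k$-Division Under Conflicts**
>
> **Input:** A graph $G=(V,E)$ and profit functions $p_1,\dots,p_k:V\to\mathbb Z_{\ge0}$.
>
> **Task:** Find a partial $k$-coloring with the largest possible satisfaction level, denoted OPT.

An *$r$-approximation* returns a solution of value at least $\mathrm{OPT}/r$. The *approximation threshold* of a graph class is the infimum of all $r$ such that, for every fixed $k$, the problem has a polynomial-time $r$-approximation on that class.

Our lower bounds use the following hypothesis of Raghavendra and Steurer [22]. Let $H_0$ be a symmetric nonnegative rational matrix with unit row sums, indexed by a set $U_0$. Write $H_0(S)=\sum_{u,v\in S}H_0(u,v)$.

**Small Set Expansion Hypothesis (SSEH).** For every $\eta>0$ there is a rational $\mu_0\in(0,1/2]$ for which it is NP-hard, given $H_0$ with $M=\mu_0|U_0|\ge2$ an integer, to distinguish between two cases:

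- *Yes:* some set $S$ of size $M$ has $H_0(S)\ge(1-\eta)M$.
- *No:* every set $S$ of size $M$ has $H_0(S)\le\eta M$.

### 1.2 Our goal and contributions

Put
$$\Gamma_\alpha=(1+\sqrt\alpha)^2 .$$
For a positive integer $\alpha$, let $\mathcal C_\alpha$ consist of the graphs supplied with a partition of their vertices into $\alpha$ sets, each inducing a comparability graph. Solving each part separately gives an $\alpha$-approximation for Weighted Independent Set on $\mathcal C_\alpha$.

**Theorem 1.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. Then Fair $k$-Division Under Conflicts has the following approximation thresholds.*

| Conflict graphs | Threshold |
|---|---|
| Bipartite graphs | $2$ |
| Comparability graphs | $4$ |
| Perfect graphs | $4$ |
| $\mathcal C_\alpha$, for a positive integer $\alpha$ | $\Gamma_\alpha$ |

The lower bounds follow from Theorem 4 in Section 2. The number of agents in the reduction is a constant, which grows as the ratio approaches the threshold.

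The upper bounds follow from Theorem 9 in Section 3 and need no complexity assumption. That theorem gives ratio $\Gamma_\alpha$ for fixed $k$ on *every* class with an $\alpha$-approximation for Weighted Independent Set. For example, ratio $4$ also holds for $P_6$-free graphs, by [15]. A randomized version of the algorithm is fixed-parameter tractable in $k$.

### 1.3 Overview of related work

For constant $k$, the paper [10] gives fully polynomial approximation schemes for chordal graphs, cocomparability graphs, biconvex bipartite graphs and graphs of bounded treewidth. Further tractable classes appear in [11], and parameterized results in [2]. Other fairness notions under conflicts are studied in [12, 16]. We know of no earlier matching approximation bounds for the classes in Theorem 1.

The largest profit of an independent subset of a bundle is a fractionally subadditive (XOS) valuation. A demand query for it is an instance of Weighted Independent Set. Hence the algorithm of Chen, Feng, Hu, Li and Zhang [9] gives ratio $O(\sqrt k)$ on perfect graphs, even when $k$ is part of the input.

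The closest algorithmic result is due to Li [17], who improves on Bamas, Garg and Rohwedder [1]. Li rounds a configuration LP with target $T$ and item weights at most $\Delta$ to an allocation of value $T/32-\Delta$. With standard preprocessing, this can be used to obtain some constant ratio on perfect graphs for fixed $k$. Our concern is the exact constant.

Theorem 5 has the form of the theorem of Marcus, Spielman and Srivastava [19], with entrywise nonnegativity in place of positive semidefiniteness. Its proof draws on Wilson's cycle popping [25] and on the counting of execution logs by Moser and Tardos [20].

The tree in Section 2.2 resembles recursive constructions of graphs without independent transversals, such as those in [13]. Our layered posets extend Manurangsi's SSEH-hardness result for balanced bicliques [18] from two layers to any fixed number, while keeping the relation transitive. Like that result, they use the subcube test of Bansal and Khot [3] and the reduction technique of Raghavendra, Steurer and Tulsiani [23]. Bazzi and Norouzi-Fard [4] proposed a related layered statement as a hypothesis.

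### 1.4 Definitions and notation

We write $[k]=\{1,\dots,k\}$. A *comparability graph* joins two distinct elements of a poset when they are comparable. Bipartite graphs are comparability graphs, and comparability graphs are perfect.

The all-ones vector is $\mathbf 1$, and $\mathbf 1_S$ is the indicator vector of $S$. For a nonnegative square matrix $Z$, let $\|Z\|$ be its largest row sum and $\varrho(Z)$ its spectral radius. Recall that $\varrho(Z)<1$ if and only if $\mathrm{Id}-Z$ has a nonnegative inverse. In that case $\det(\mathrm{Id}-Z)>0$, and every principal submatrix of $Z$ also has spectral radius less than $1$.

## 2 Hardness results

The reduction organizes the items into *pools*. In the yes case, an agent can combine small pieces of many pools. In the no case, it is essentially confined to one pool. A tree of agents and pools turns this difference into a gap.

### 2.1 Layered posets

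The following lemma is proved in Appendix A.

**Lemma 2.** *For all integers $N,Q\ge2$ and every rational $\delta\in(0,1)$ there is $\eta>0$ with the following property. For each fixed $\mu_0$, one can compute from $H_0$ in polynomial time:*

- *a poset partitioned into antichains $L_1,\dots,L_N$, called layers;*
- *a rational probability measure $\nu_t$ on each $L_t$;*
- *a map $\varphi$ that is a measure-preserving bijection on each layer.*

*In the yes case, some of the elements can be given labels in $\mathbb Z_Q$ so that:*

1. *every label has measure at least $(1-\delta)/Q$ in every layer;*
2. *comparable labelled elements have the same label;*
3. *if $z$ has label $a$, then $\varphi(z)$ has label $a+1$.*

*In the no case, whenever $s\ne t$ and the sets $F\subseteq L_s$ and $F'\subseteq L_t$ both have measure at least $\delta$, some element of $F$ is comparable to some element of $F'$.*

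### 2.2 A tree of agents and pools

Fix positive integers $\alpha,d,m$. We build a rooted tree whose nodes alternate between pools and agents.

- The root is a pool of height $m$.
- A pool of height $t\ge1$ has $d$ children, which are agents of height $t$.
- An agent of height $t$ has $\alpha d$ children, which are pools of height $t-1$.
- Pools of height $0$ are leaves.

An agent $j$ of height $t$ values an adjacent pool $P$ at
$$
\operatorname{val}(j,P)=
\begin{cases}
dm/t&\text{if $P$ is its parent},\\
m/(m+1-t)&\text{if $P$ is one of its children}.
\end{cases}
$$
Its values sum to $dm\bigl(\frac1t+\frac{\alpha}{m+1-t}\bigr)$. Using the Cauchy–Schwarz inequality for the lower bound, we obtain
$$
\frac{dm}{m+1}\,\Gamma_\alpha\ \le\ \sum_P\operatorname{val}(j,P)\ \le\ (1+\alpha)dm. \tag{1}
$$

**Lemma 3.** *Suppose that each agent $j$ takes a share $x_j\ge0$ of one adjacent pool $P_j$, and that the shares of each pool sum to at most $1$. Then $x_j\operatorname{val}(j,P_j)\le1$ for some $j$.*

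*Proof.* Suppose not. We show by induction on $t\ge1$ that the children of a pool of height $t$ together take more than $t/m$ of it.

Let $j$ be an agent of height $t$. At least $(t-1)/m$ of each child pool of $j$ is taken by that pool's own children. This is trivial for $t=1$ and is the induction hypothesis otherwise. What remains of such a pool is worth at most $1$ to $j$. Hence $j$ uses its parent pool and takes more than $t/(dm)$ of it. Summing over the $d$ children of that pool completes the induction.

For $t=m$, the shares of the root sum to more than $1$, a contradiction. ∎

### 2.3 Comparability graphs and bipartite graphs

**Theorem 4.** *Assume SSEH. Let $\alpha,d$ be positive integers and let $1\le r<\frac d{d+1}\Gamma_\alpha$. For every sufficiently large fixed $k$, it is NP-hard to approximate Fair $k$-Division Under Conflicts within $r$. This holds for graphs in $\mathcal C_\alpha$ in which each of the $\alpha$ parts is $(d+1)$-colorable.*

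*Proof.* Choose $m$ large, and then a rational $\delta>0$ small, so that
$$
(1-\delta)\frac d{d+1}\cdot\frac m{m+1}\,\Gamma_\alpha>r\bigl(1+\delta(1+\alpha)dm\bigr). \tag{2}
$$
Take the tree of Section 2.2 and let $k$ be its number of agents. Apply Lemma 2 with $Q=d+1$ and $N=\alpha Q$. Divide the $N$ layer indices into $\alpha$ *groups* of size $Q$.

Assign an index $t(P)\in[N]$ to each pool so that the $\alpha d+1\le N$ pools adjacent to any agent have distinct indices. The group of a pool is the group of its index. Next, give each tree edge $jP$ a color $\chi(j,P)\in\mathbb Z_Q$ so that:

- the edges at a pool have distinct colors;
- the edges joining an agent to pools of the same group have distinct colors.

Each of these edge sets has at most $Q$ members. Both assignments can therefore be made greedily from the root down.

The items are the pairs $(P,z)$ with $z\in L_{t(P)}$. Two items $(P,z)$ and $(P',z')$ with $t(P)<t(P')$ are in conflict in exactly the following cases:

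- $P$ and $P'$ are in the same group, and $z,z'$ are comparable.
- They are in different groups, they have a common neighbor $j$ with $\chi(j,P)\ne\chi(j,P')$, and $z,z'$ are comparable.
- They are in different groups, they have a common neighbor $j$ with $\chi(j,P)=\chi(j,P')$, and $\varphi(z),z'$ are comparable.

Items with the same layer index are never in conflict. Each group induces the comparability graph of the order in which $(P,z)<(P',z')$ means $z<z'$. Its $d+1$ layer indices give a proper coloring.

Set $p_j(P,z)=\operatorname{val}(j,P)\,\nu_{t(P)}(z)$ if $P$ is adjacent to $j$, and $p_j(P,z)=0$ otherwise. Multiplying by a common denominator makes these profits integers, so we may work with them as they are.

*Yes case.* Give agent $j$ the items of label $\chi(j,P)$ in each adjacent pool $P$. These sets are disjoint by the first coloring rule. They are independent by the second rule and properties 2 and 3 of the labels. By (1), OPT is at least the left side of (2).

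*No case.* Let $(X_1,\dots,X_k)$ be a partial coloring. The pools adjacent to $j$ have distinct indices, and $\varphi$ preserves measure. By Lemma 2, the set $X_j$ thus has measure at least $\delta$ in at most one of them. Call that pool $P_j$; if there is none, let $P_j$ be any adjacent pool. Apply Lemma 3 with $x_j$ equal to the measure of $X_j$ in $P_j$. Some agent obtains at most $1$ from $P_j$, and by (1) at most $\delta(1+\alpha)dm$ from its other pools.

By (2), an $r$-approximation distinguishes the two cases. For larger $k$, give each additional agent a private isolated item of sufficiently large profit. ∎

Taking $\alpha=d=1$ gives the lower bound $2$ for bipartite graphs. Letting $d$ grow gives $\Gamma_\alpha$ for $\mathcal C_\alpha$, and in particular $4$ for comparability graphs and perfect graphs.

## 3 Approximation algorithms

Throughout this section, $\alpha\ge1$ is a fixed rational number. The algorithm solves a linear relaxation, selects one independent set for each agent, and divides the items on which these sets overlap. We begin with the selection step.

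### 3.1 Sums of nonnegative rank-one matrices

**Theorem 5.** *There is a positive integer $A=A(\alpha)$ with the following property. Let $Z_j=s_ja_j^{\mathsf T}$, for $j\in[k]$, be independent, finitely supported random matrices, where $s_j,a_j\in\mathbb R^n_{\ge0}$. Suppose that*
$$
\Bigl\|\sum_j\mathbb E Z_j\Bigr\|\le1,\qquad
\mathbb E\|Z_j\|\le\alpha\quad(j\in[k]),\qquad
0<c\le\frac{1+1/(2Ak^2)}{\Gamma_\alpha}.
$$
*Then some outcome satisfies $\varrho(c\sum_jZ_j)<1$. If the data are rational and listed explicitly, such an outcome can be found in expected polynomial time.*

*Proof.* A *state* $\omega$ consists of a set $I\subseteq[k]$ and an outcome $(s_j,a_j)$ for each $j\in I$. Let $\mu(\omega)$ be the product of the probabilities of these outcomes. Define the matrix $M_I$ by
$$M_{ij}=c\,a_i^{\mathsf T}s_j\qquad(i,j\in I),$$
and put $D(\omega)=\det(\mathrm{Id}-M_I)$. The empty state has $D=1$.

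Call $\omega$ *stable* if $\varrho(M_I)<1$. Restrictions of stable states are stable. The matrices $M_I$ and $c\sum_{j\in I}Z_j$ have the same nonzero eigenvalues, so we seek a stable state on $[k]$.

*Adding one index.* Let $\omega$ be stable on $I$, and extend it to a state $\omega'$ on $I\cup\{i\}$. By the Schur complement formula,
$$
D(\omega')=(1-h)D(\omega),\qquad h=M_{ii}+M_{iI}(\mathrm{Id}-M_I)^{-1}M_{Ii}\ge0. \tag{3}
$$
If $h<1$, the block inverse formula shows that $(\mathrm{Id}-M_{I\cup\{i\}})^{-1}$ is nonnegative, so $\omega'$ is stable. Equation (3) also shows, by induction, that $D\le1$ on stable states.

A *cycle* is a sequence $C=(i,j_1,\dots,j_t)$, where $t\ge0$ and $j_1,\dots,j_t$ are distinct members of $I$. Its weight is $w(C)=M_{ij_1}M_{j_1j_2}\cdots M_{j_ti}$, or $M_{ii}$ if $t=0$. Expand the determinant $D(\omega')$ according to the cycle of the permutation that contains $i$. Comparing with (3) gives
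$$
h\,D(\omega)=\sum_Cw(C)\,D(\omega|_{I\setminus C}). \tag{4}
$$

*The algorithm.* Start with the empty state. While $I\ne[k]$, perform the following step.

1. Take the least $i\notin I$ and draw a fresh outcome for it.
2. With probability $\max\{0,1-h\}$, *accept* the extended state $\omega'$.
3. Otherwise, choose a cycle $C$ with probability proportional to its term in (4). *Pop* it by moving to the state $\omega|_{I\setminus C}$.

Every state reached is stable.

A step takes expected polynomial time, because a cycle can be sampled one index at a time. Indeed, consider a prefix $(i,j_1,\dots,j_t)$, with $j_0=i$, and let $J=I\setminus\{j_1,\dots,j_t\}$. By the same expansion as in (4), the terms with this prefix sum to the product of the entries along the prefix times
$$D(\omega|_J)\bigl(M_{j_ti}+M_{j_tJ}(\mathrm{Id}-M_J)^{-1}M_{Ji}\bigr).$$
The first summand corresponds to closing the cycle immediately.

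*The probability of a log.* A *log* $e$ records, for each step, either "accept" or the cycle popped. It determines the current set $I$, but it does not record the outcomes drawn. Let $W(e)$ be the product of $\mathbb E\,w(C)$ over its popped cycles, where the expectations refer to the original independent distributions. We claim that, for every stable $\omega$ on $I$,
$$
\Pr[\text{the run starts with $e$ and is then in state }\omega]\le W(e)\mu(\omega)D(\omega). \tag{5}
$$

This holds for the empty log. Suppose it holds for $e$, and consider the next step. Given $\omega'$, the probability of acceptance is $\max\{0,D(\omega')\}/D(\omega)$. This proves (5) for $e$ followed by "accept".

The probability of popping $C$ is at most $w(C)D(\omega|_{I\setminus C})/D(\omega)$. Hence the probability of following $e$, drawing $\omega'$ and popping $C$ is at most
$$W(e)\,\mu(\omega')\,w(C)\,D(\omega|_{I\setminus C}).$$
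The weight $w(C)$ is nonnegative and depends only on the outcomes on $C$. Summing over those outcomes proves (5) for $e$ followed by $C$.

Since $D\le1$, it follows that the run starts with $e$ with probability at most $W(e)$.

*Counting logs.* Put $B=\sum_j\mathbb EZ_j$. We have $w(C)=c^{t+1}a_i^{\mathsf T}Z_{j_1}\cdots Z_{j_t}s_i$. For given $I$ and $i$, independence and nonnegativity yield
$$
\sum_{|C|=t+1}\mathbb E\,w(C)\le c^{t+1}\,\mathbb E\bigl[a_i^{\mathsf T}B^ts_i\bigr]
\le c^{t+1}\,\mathbb E\bigl[\|a_i\|_1\|s_i\|_\infty\bigr]\le\alpha c^{t+1}. \tag{6}
$$

Let $\beta=1/(1+\sqrt\alpha)$, so that $\beta^2=1/\Gamma_\alpha$ and $\alpha\beta^2=(1-\beta)^2$. Consider a random walk from $0$ whose increment is $+1$ with probability $\beta$, and $-t$ with probability $(1-\beta)^2\beta^t$ for $t=0,1,\dots$. These probabilities sum to $1$. The increment has mean zero and finite positive variance.

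By the central limit theorem, we can choose $A$ so that, for every $k$, the displacement after $Ak^2$ steps lies in $[-k,k]$ with probability at most $1/2$. Put $\theta=1/(2Ak^2)$, so that $c\le(1+\theta)\beta^2$.

Fix the sequence of changes of $|I|$ during the first $m$ steps. An acceptance contributes $+1$, and popping a cycle of length $t+1$ contributes $-t$. The popped cycles have total length at most $m$, and the changes sum to at most $k$. By (6), the logs with this sequence of changes have total weight at most
$$
(1+\theta)^m\prod_{\text{pops}}\alpha\beta^{2t+2}
\ \le\ (1+\theta)^m\beta^{-k}\prod_{\text{accepts}}\beta\ \prod_{\text{pops}}(1-\beta)^2\beta^t .
$$
The two products on the right give the probability that the walk has these increments. Since $|I|$ stays in $[0,k]$, we obtain
$$
\Pr[\text{at least $m$ steps}]\le(1+\theta)^m\beta^{-k}\,2^{-\lfloor m/(Ak^2)\rfloor}
\le2\beta^{-k}\bigl(\sqrt{\mathrm e}/2\bigr)^{m/(Ak^2)}.
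$$
Thus the algorithm stops after $O(k^3)$ steps in expectation. ∎

For the rest of the section, fix a rational number $c_k$ with
$$
\frac{1+1/(4Ak^2)}{\Gamma_\alpha}\le c_k\le\frac{1+1/(2Ak^2)}{\Gamma_\alpha}. \tag{7}
$$

### 3.2 Small contested items

Assume that Weighted Independent Set has a deterministic polynomial-time $\alpha$-approximation on the graphs under consideration. For a rational target $q>0$, consider the following system. It has a variable $y_{j,S}\ge0$ for each agent $j$ and each independent set $S$.
$$
\sum_Sy_{j,S}\le\alpha,\quad\sum_Sy_{j,S}\,p_j(S)\ge q\quad(j\in[k]),\qquad
\sum_j\sum_{S\ni v}y_{j,S}\le1\quad(v\in V). \tag{8}
$$
We solve it by the usual method of approximate separation [7].

**Lemma 6.** *In polynomial time one can either find a solution of (8) with polynomial support or conclude that $\mathrm{OPT}<q$.*

*Proof.* The Farkas alternative to (8) asks for $\lambda,\pi,u\ge0$ such that
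$$
q\sum_j\lambda_j-\pi(V)-\alpha\sum_ju_j\ge1,\qquad
u_j\ge\lambda_jp_j(S)-\pi(S)\quad\text{for all }j,S.
$$
Run the ellipsoid method on this system. At a nonnegative point satisfying the first inequality, call the approximation algorithm for each $j$ with weights $\max\{0,\lambda_jp_j(v)-\pi_v\}$. Remove the vertices of weight zero from its output and test the corresponding constraint.

If no violation is found, then $\lambda_jp_j(S)-\pi(S)\le\alpha u_j$ for all $j$ and $S$. A partial coloring of satisfaction level at least $q$ would give $q\sum_j\lambda_j\le\pi(V)+\alpha\sum_ju_j$. Hence $\mathrm{OPT}<q$.

Otherwise, the method ends with an infeasible subsystem of polynomial size. By Farkas' lemma, (8) has a solution supported on the pairs $(j,S)$ of that subsystem. Linear programming finds one. ∎

**Lemma 7.** *Given a solution of (8), one can find in expected polynomial time numbers $x_{jv}\ge0$ such that each set $\{v:x_{jv}>0\}$ is independent and*
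$$\sum_jx_{jv}\le1\quad(v\in V),\qquad\sum_vp_j(v)x_{jv}\ge c_kq\quad(j\in[k]).$$
*For fixed $k$, this can be done deterministically in polynomial time. If $G$ is bipartite and $\alpha=1$, then $c_k$ can be replaced by $1/2$, in deterministic polynomial time.*

*Proof.* Put $q_j=\sum_Sy_{j,S}p_j(S)\ge q$. Independently for each $j$, choose $S_j=S$ with probability $y_{j,S}p_j(S)/q_j$. Let $p_j|_{S_j}$ be the profit vector with its entries outside $S_j$ set to zero, and define
$$Z_j=\frac{q_j}{p_j(S_j)^2}\,\mathbf 1_{S_j}\,(p_j|_{S_j})^{\mathsf T}.$$
Then $Z_j\mathbf 1=\frac{q_j}{p_j(S_j)}\mathbf 1_{S_j}$. Consequently,
$$
\mathbb E\|Z_j\|\le\sum_Sy_{j,S}\le\alpha,\qquad
\sum_j\mathbb EZ_j\mathbf 1\le\sum_{j,S}y_{j,S}\mathbf 1_S\le\mathbf 1 .
$$
Theorem 5 supplies an outcome with $\varrho(c_k\sum_jZ_j)<1$. For fixed $k$, we can instead find it by testing all of the polynomially many outcomes.

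Let $T=(\mathrm{Id}-c_k\sum_jZ_j)^{-1}\mathbf 1$. Then $T=\mathbf 1+c_k\sum_jZ_jT\ge\mathbf 1$. Set
$$x_{jv}=c_k\,\frac{(Z_jT)_v}{T_v}.$$
These numbers vanish for $v\notin S_j$, and $\sum_jx_{jv}\le1$. The Cauchy–Schwarz inequality gives
$$
\sum_vp_j(v)x_{jv}=\frac{c_kq_j}{p_j(S_j)^2}
\Bigl(\sum_{v\in S_j}p_j(v)T_v\Bigr)\Bigl(\sum_{v\in S_j}\frac{p_j(v)}{T_v}\Bigr)\ge c_kq_j .
$$

In the bipartite case, start from $x_{jv}=\sum_{S\ni v}y_{j,S}$. For each agent, keep only a side of the bipartition that carries at least half of its value. ∎

Call an item *contested* if at least two agents have positive profit for it. From now on, let $c=c_k$, or $c=1/2$ in the bipartite case.

**Lemma 8.** *Suppose that all profits of contested items are at most $\Delta$. Within the time bounds of Lemma 7, one can either find a partial coloring of satisfaction level at least $cq-\Delta$ or conclude that $\mathrm{OPT}<q$.*

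*Proof.* Apply Lemmas 6 and 7. Give an uncontested item $v$ to agent $j$ whenever $p_j(v)x_{jv}>0$.

For contested items we use the standard slot rounding [24]; see also [5]. For each $j$, sort these items by nonincreasing $p_j$, and pour the amounts $x_{jv}$ in this order into slots of capacity $1$. This gives a fractional matching of items to slots that covers every full slot. By Hall's theorem, its support contains an integral matching that covers every full slot.

The item matched to a slot is worth at least the fractional contents of that agent's next slot. Each agent therefore loses at most the value of its first slot, which is at most $\Delta$. Agent $j$ receives only items with $x_{jv}>0$, so its set is independent. ∎

### 3.3 Arbitrary profits

**Theorem 9.** *Let $\alpha\ge1$ be a fixed rational number. Let $\mathcal G$ be a graph class on which Weighted Independent Set has a deterministic polynomial-time $\alpha$-approximation. Then Fair $k$-Division Under Conflicts has a $\Gamma_\alpha$-approximation on $\mathcal G$ with either of the following running times:*

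1. *deterministic polynomial time for each fixed $k$;*
2. *expected time $2^{O(k^3\log k)}$ times a polynomial in the input size whose degree does not depend on $k$.*

*On bipartite graphs, there is a deterministic polynomial-time $r$-approximation for every fixed $k$ and every fixed $r>2$.*

*Proof.* We make the large items of an optimal solution uncontested, using a form of random separation [6].

Let $\varepsilon>0$ be small, with $1/\varepsilon$ an integer, and put $b=2k/\varepsilon$. Fix an integer target $q\ge1$ and cap all profits at $q$. Take a family of $O(|V|^2)$ maps $h:V\to[2b^2]$ under which any two distinct items collide with probability at most $1/(2b^2)$ [8].

For each $h$, try every way of *reserving* at most $b$ hash values, each for one agent. There are at most $(2b^2k+1)^b$ ways. For each, define
$$
p'_j(v)=
\begin{cases}
p_j(v)&\text{if $h(v)$ is reserved for $j$},\\
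p_j(v)&\text{if $h(v)$ is not reserved and }p_j(v)\le\varepsilon q,\\
0&\text{otherwise}.
\end{cases}
$$
Under $p'$, all profits of contested items are at most $\varepsilon q$. Apply Lemma 8 with target $(1-\varepsilon)q$. Call $q$ *successful* if some trial returns a partial coloring. Its satisfaction level is then at least $(c-2\varepsilon)q$.

We claim that every $q\le\mathrm{OPT}$ is successful. Take a partial coloring $(O_1,\dots,O_k)$ in which each $O_j$ is inclusion-minimal with $p_j(O_j)\ge q$. Then $p_j(O_j)<2q$, so the set
$$Y=\bigcup_j\{v\in O_j:p_j(v)>\varepsilon q\}$$
has at most $b$ elements. A random $h$ fails to be injective on $Y$ with probability at most $1/4$. Moreover, the quantity
$$\sum_jp_j\bigl(\{v\in O_j\setminus Y:h(v)\in h(Y)\}\bigr)$$
has expectation at most $2kq\cdot b/(2b^2)=\varepsilon q/2$. By Markov's inequality, some $h$ is injective on $Y$ and makes this quantity at most $\varepsilon q$.

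For that $h$, reserve $h(v)$ for $j$ whenever $v\in Y\cap O_j$. Then $p'_j(O_j)\ge(1-\varepsilon)q$ for every $j$, so this trial returns a partial coloring. This proves the claim.

Regard $0$ as successful and $1+\max_jp_j(V)$, for the original profits, as unsuccessful. Binary search finds a successful $q$ such that $q+1$ is unsuccessful. By the claim, $q\ge\mathrm{OPT}$. We thus reach satisfaction level at least $(c-2\varepsilon)\mathrm{OPT}$.

Take $1/\varepsilon=\lceil8Ak^2\Gamma_\alpha\rceil$. Then (7) gives $c_k-2\varepsilon\ge1/\Gamma_\alpha$. Since $b=O(k^3)$, the running times follow. In the bipartite case $c=1/2$, and we choose $\varepsilon$ so that $1/2-2\varepsilon\ge1/r$. ∎

Weighted Independent Set is solvable in polynomial time on perfect graphs [14]. Theorems 4 and 9 therefore prove Theorem 1.

## 4 Conclusions

For constant $k$, passing from one agent to $k$ agents changes an approximation ratio $\alpha$ to at most $(1+\sqrt\alpha)^2$. Under SSEH and $\mathrm P\ne\mathrm{NP}$, this cannot be improved uniformly in $k$ for any positive integer $\alpha$.

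We have not determined the best ratio for a particular $k$, even for $k=2$. We also do not know whether the lower bounds follow from $\mathrm P\ne\mathrm{NP}$ alone. Finally, for perfect graphs of clique number at most $\omega\ge3$, our results place the threshold between $4-4/\omega$ and $4$ under the same assumptions. Its exact value remains open.

## Appendix A. Proof of Lemma 2

Apart from the symbols in Lemma 2 and in the statement of SSEH, the notation here is independent of the main text.

### A.1 Two facts about product spaces

The *maximal correlation* of two finite random variables $Y,Y'$ is the least $\rho\ge0$ such that
$$\operatorname{Var}\mathbb E[f(Y)\mid Y']\le\rho^2\operatorname{Var}f(Y)\quad\text{for all }f.$$
It does not change when $(Y,Y')$ is replaced by a pair of tuples formed from independent copies of it [26].

The *influence* $\operatorname{Inf}_r(f)$ of a coordinate $r$ is the expected variance of $f$ given all other coordinates. We use the following case of Mossel's theorem [21, Theorem 1.14 and Proposition 1.15]. Fix a pair $(b,b')$ of finite random variables with maximal correlation less than $1$, and fix $\delta'>0$. Let $(\mathbf b,\mathbf b')$ consist of $R$ independent copies of the pair. Then there are $\kappa,\tau>0$, independent of $R$, such that
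$$\mathbb E\,f(\mathbf b)g(\mathbf b')\ge\kappa$$
whenever $f,g$ take values in $[0,1]$, have means at least $\delta'$, and satisfy $\min\{\operatorname{Inf}_r(f),\operatorname{Inf}_r(g)\}\le\tau$ for all $r$.

**Lemma 10.** *Suppose that the support of $(b,b')$ is a connected bipartite graph, and let $\delta'>0$. There is a positive integer $B$, independent of $R$, for which every $[0,1]$-valued function $f$ of $\mathbf b$ or of $\mathbf b'$ can be assigned a list $\Lambda(f)\subseteq[R]$ of size at most $B$ so that:*

1. *the assignment commutes with permutations of the coordinates;*
2. *if $f,g$ have means at least $\delta'$ and $\mathbb E\,f(\mathbf b)g(\mathbf b')=0$, then $\Lambda(f)\cap\Lambda(g)\ne\emptyset$.*

*Proof.* The maximal correlation $\rho$ is less than $1$. Otherwise, a nonconstant function of $b$ would almost surely equal a function of $b'$, contrary to connectedness.

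Let $\tilde f$ be the average of $f$ after resampling each coordinate with probability $\theta$. In the Efron–Stein decomposition $f=\sum_Jf_J$, this multiplies $f_J$ by $(1-\theta)^{|J|}$. We have $\mathbb E f_Jg_{J'}=0$ for $J\ne J'$, and $|\mathbb E f_Jg_J|\le\rho^{|J|}\|f_J\|_2\|g_J\|_2$ [21, Section 2]. Hence
$$|\mathbb E\tilde f\tilde g-\mathbb Efg|\le\sup_{i\ge0}\rho^i\bigl(1-(1-\theta)^{2i}\bigr)<\kappa$$
for a sufficiently small $\theta>0$. Also,
$$\sum_r\operatorname{Inf}_r(\tilde f)=\sum_J|J|(1-\theta)^{2|J|}\|f_J\|_2^2\le1/\theta.$$
Set $\Lambda(f)=\{r:\operatorname{Inf}_r(\tilde f)>\tau\}$ and $B=\lceil1/(\theta\tau)\rceil$. Property 2 follows by applying Mossel's theorem to $\tilde f$ and $\tilde g$. ∎

### A.2 The construction

Put
$$\beta=\frac{\delta^2}8,\qquad K=\frac{2Q^4}{\beta\delta^2},\qquad\sigma=\frac\delta{12NQK}.$$
Note that $N\sigma\le\beta/2$. For $\xi$ uniform in $[0,1]$ and $t\in[N]$, define the *state*
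$$
b_t=\begin{cases}
1&\text{if }\xi<\beta-t\sigma,\\
*&\text{if }\beta-t\sigma\le\xi<\beta+t\sigma,\\
0&\text{otherwise}.
\end{cases}
$$
For $s<t$, the support of $(b_s,b_t)$ is
$$\{(1,1),(1,*),(*,*),(0,*),(0,0)\}, \tag{9}$$
which is connected. Take $B$ from Lemma 10, valid for all these pairs with $\delta'=\delta/2$. Put
$$\ell=4B^2,\qquad\zeta=\frac\sigma{4NQ\ell^N},\qquad C=\lceil1/\zeta\rceil.$$
Choose $0<\eta\le\zeta$ such that
$$76\,QC^2K\eta<2/\ell^2. \tag{10}$$

Given $H_0$, let $U=U_0\times\mathbb Z_Q$, and let $H$ be the matrix on $U$ formed by $Q$ disjoint copies of $H_0$. Let $H'$ be the Markov chain that *jumps* to a uniform point of $U$ with probability $\zeta$ and otherwise follows $H$. Put $\mu=\mu_0/Q=M/|U|$ and $R=\lceil K/\mu\rceil$. Then $K\le\mu R\le2K$.

A *$t$-tree* is a complete $\ell$-ary tree of height $t$ with a point of $U$ at each node. The root receives a uniform point, and each child receives a point obtained from its parent's by an independent step of $H'$. The point at every node is uniform, and the subtree at a node of height $s$ is an $s$-tree. The *cloud* $T$ of the tree is the set of points at its leaves.

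Let $\bot$ be a new point. A *$t$-symbol* is formed from the cloud $T$ of a $t$-tree and an independent state $b_t$. It is the set $T$ in state $1$, the set $T\cup\{\bot\}$ in state $*$, and the set $\{\bot\}$ in state $0$.

Let $\nu_t$ be the distribution of a multiset of $R$ independent $t$-symbols. The layer $L_t$ is its support, with each element tagged by $t$. For $z\in L_s$ and $z'\in L_t$, put $z<z'$ if $s<t$ and the symbols can be matched bijectively so that each symbol of $z$ is contained in its partner in $z'$. This relation is transitive.

Let $\varphi$ be induced by $(u,a)\mapsto(u,a+1)$, with $\bot$ fixed. It preserves every $\nu_t$. Since $R$ and $\ell^N$ are constants, everything can be computed in polynomial time by enumeration.

### A.3 The yes case

Let $S$ be the promised set, and put $S_a=S\times\{a\}$. Partition $U\cup\{\bot\}$ into $Q+1$ *cells*: the sets $S_a$ and the remainder.

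A step of $H'$ from a uniform point changes cell with probability at most $2Q\mu(\eta+\zeta)$. A $t$-tree has at most $N\ell^N$ edges. Hence the probability that one of its edges changes cell is at most $\sigma\mu$.

Call a symbol *pure* if it lies within one cell. If a symbol is impure, then either an edge of its tree changes cell, or its root lies in some $S_a$ and its state is $*$. So a random element of $L_t$ has an impure symbol with probability at most
$$R(\sigma\mu+2N\sigma Q\mu)\le6NQK\sigma=\delta/2.$$

Let $n_a$ be the number of its symbols that are contained in $S_a$. Each symbol has this property with the same probability $\pi\ge(\beta/2)(\mu-\sigma\mu)\ge\beta\mu/4$. For $a\ne a'$, conditioned on $n_a+n_{a'}=i$, the two counts are equal with probability at most $1/\sqrt{i+1}$. Jensen's inequality then gives
$$
\Pr[n_a=n_{a'}]\le\Bigl(\mathbb E\frac1{1+\operatorname{Bin}(R,2\pi)}\Bigr)^{1/2}
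\le(2\pi R)^{-1/2}\le\frac\delta{Q^2}.
$$
Thus two of the counts coincide with probability at most $\delta/2$.

Give an element the label $a$ if all its symbols are pure and $n_a$ is the unique largest count. The labelled elements have measure at least $1-\delta$. The map $\varphi$ increases labels by $1$, so all labels have equal measure. If two labelled elements are comparable, then matched symbols lie in the same cell. Their counts, and hence their labels, agree.

### A.4 The no case

Suppose that $s<t$ and that $F\subseteq L_s$ and $F'\subseteq L_t$ have measure at least $\delta$ but contain no comparable pair. We derive a contradiction in three steps.

*Step 1: fixing the clouds rarely makes a set small.* For a tuple $\mathbf T$ of $R$ clouds of $s$-trees and a tuple $\mathbf b$ of states, let $f_{\mathbf T}(\mathbf b)$ indicate whether the resulting multiset lies in $F$. Define $g_{\mathbf T'}$ from $F'$ in the same way.

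Let $\psi$ be a mean-zero function of one symbol, with cloud $T$ and state $b$. In state $0$ the symbol does not depend on $T$. By the Cauchy–Schwarz inequality,
$$
\operatorname{Var}\mathbb E[\psi\mid T]=\operatorname{Var}\mathbb E[\psi\,\mathbf 1_{b\ne0}\mid T]
\le\Pr[b\ne0]\;\mathbb E\psi^2\le2\beta\,\mathbb E\psi^2 .
$$
The same bound on maximal correlation holds for $R$ independent symbols. An indicator has variance at most $1/4$, so $\operatorname{Var}_{\mathbf T}(\mathbb Ef_{\mathbf T})\le\beta/2$. Chebyshev's inequality gives
$$\Pr_{\mathbf T}[\mathbb Ef_{\mathbf T}<\delta/2]\le2\beta/\delta^2=1/4.$$
The same holds for $g_{\mathbf T'}$.

*Step 2: two branches often select the same coordinate.* Sample $R$ independent $t$-trees. Let $\mathbf u=(u_1,\dots,u_R)$ be their roots and $\mathbf T'$ their clouds. For $i\in[\ell]$, let $\mathbf u^i$ be the tuple of points at the $i$th children of the roots. From these children, descend through first children to height $s$, and let $\mathbf T^i$ be the tuple of clouds of the subtrees reached.

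We have $T^i_r\subseteq T'_r$ for every $r$. Couple the states in each coordinate as $(b_s,b_t)$. By (9), the two resulting multisets are always comparable, so $\mathbb E\,f_{\mathbf T^i}g_{\mathbf T'}=0$. By Step 1 and Lemma 10, the lists $\Lambda(f_{\mathbf T^i})$ and $\Lambda(g_{\mathbf T'})$ intersect with probability at least $1/2$.

Choose $r_i$ uniformly from $\Lambda(f_{\mathbf T^i})$ and $r'$ uniformly from $\Lambda(g_{\mathbf T'})$, independently given the trees. If a list is empty, use $[R]$ instead. The count $Y=|\{i:r_i=r'\}|$ has mean at least $\ell/(2B^2)=2$, so $\mathbb E\,Y(Y-1)\ge2$ by convexity. By symmetry among the children,
$$\Pr[r_1=r_2]\ge2/\ell^2. \tag{11}$$

*Step 3: expansion rules this out.* Given $\mathbf u$, the choices $r_1$ and $r_2$ are independent and identically distributed. Since $F$ consists of multisets, the randomized rule that produces $r_1$ from $\mathbf u^1$ commutes with permutations of the coordinates. Hence
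$$\Pr[r_1=r_2]=R\;\mathbb E_{\mathbf u}\bigl[\Pr[r_1=1\mid\mathbf u]^2\bigr]. \tag{12}$$
Fix $u_2,\dots,u_R$, and put
$$h(v)=\Pr[r_1=1\mid u^1_1=v,\ u_2,\dots,u_R].$$
Then $\Pr[r_1=1\mid\mathbf u]=(H'h)(u_1)$. Below, means and inner products of functions on $U$ refer to the uniform measure.

To bound the mean of $h$, take $v$ uniform. Condition on the set $J\subseteq\{2,\dots,R\}$ of coordinates in which the step to $\mathbf u^1$ was a jump, and on the coordinates of $\mathbf u^1$ outside $J\cup\{1\}$. The remaining coordinates are independent and uniform, so each is equally likely to be selected. Therefore
$$\mathbb Eh\le\mathbb E\frac1{1+|J|}\le\frac1{\zeta R}\le C\mu.$$

Both $h$ and $Hh$ lie in the polytope $\{g\in[0,1]^U:\sum_ug(u)\le CM\}$, whose vertices are indicator vectors. By bilinearity and nonnegativity, there is a set $W$ with $|W|\le2CM$ and
$$\langle Hh,Hh\rangle\le\langle\mathbf 1_W,H\mathbf 1_W\rangle.$$
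Split $W$ into at most $6C$ parts of size at most $\lfloor M/2\rfloor$. The union of two parts meets each copy of $U_0$ in at most $M$ points. By the no condition, each ordered pair of parts contributes at most $Q\eta\mu$ to the last inner product. Thus $\mathbb E(Hh)^2\le36QC^2\eta\mu$.

A uniformly random $M$-subset $S$ of $U_0$ has $\mathbb E\,H_0(S)\ge M(M-1)/(|U_0|-1)\ge M\mu_0/2$. So the no condition also gives $\mu\le\mu_0\le2\eta$. By convexity,
$$\mathbb E(H'h)^2\le\mathbb E(Hh)^2+(\mathbb Eh)^2\le38\,QC^2\eta\mu .$$
Since $\mu R\le2K$, equation (12) yields $\Pr[r_1=r_2]\le76\,QC^2K\eta$. This contradicts (10) and (11), and completes the proof of Lemma 2. ∎

## References

1. É. Bamas, P. Garg, L. Rohwedder. The submodular Santa Claus problem in the restricted assignment case. *ICALP*, 2021.
2. S. Bandopadhyay, A. Banik, S. Gupta, P. Jain, A. Sahu, S. Saurabh, P. Tale. Conflict and fairness in resource allocation. arXiv:2403.04265.
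3. N. Bansal, S. Khot. Optimal long code test with one free bit. *FOCS*, 2009.
4. A. Bazzi, A. Norouzi-Fard. Towards tight lower bounds for scheduling problems. *ESA*, 2015.
5. I. Bezáková, V. Dani. Allocating indivisible goods. *ACM SIGecom Exchanges* 5(3), 2005.
6. L. Cai, S. M. Chan, S. O. Chan. Random separation: a new method for solving fixed-cardinality optimization problems. *IWPEC*, 2006.
7. R. Carr, S. Vempala. Randomized metarounding. *Random Structures & Algorithms* 20, 2002.
8. J. L. Carter, M. N. Wegman. Universal classes of hash functions. *Journal of Computer and System Sciences* 18, 1979.
9. Y. Chen, Y. Feng, W. Hu, S. Li, R. Zhang. Santa Claus and weighted Nash social welfare with subadditive valuations. arXiv:2611.05229.
10. N. Chiarelli, M. Krnc, M. Milanič, U. Pferschy, N. Pivač, J. Schauer. Fair allocation of indivisible items with conflict graphs. arXiv:2003.11313.
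11. N. Chiarelli, M. Krnc, M. Milanič, U. Pferschy, J. Schauer. Fair allocation algorithms for indivisible items under structured conflict constraints. arXiv:2308.09399.
12. S. Equbal, R. Gurjar, A. Igarashi, Y. Kumar, P. Manurangsi, S. Nath, R. Saxena, R. Vaish, H. Yoneda. Fair allocation under conflict constraints. arXiv:2605.09930.
13. C. Groenland, T. Kaiser, O. Treffers, M. Wales. Graphs of low average degree without independent transversals. *Journal of Graph Theory* 102, 2023.
14. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
15. A. Grzesik, T. Klimošová, M. Pilipczuk, M. Pilipczuk. Polynomial-time algorithm for maximum weight independent set on $P_6$-free graphs. *SODA*, 2019.
16. H. Hummel, M. L. Hetland. Fair allocation of conflicting items. *Autonomous Agents and Multi-Agent Systems* 36, 2022.
17. W. Li. Constant-factor approximation for generalized max-min degree arborescence in quasi-polynomial time. arXiv:2612.27203.
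18. P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581.
19. A. W. Marcus, D. A. Spielman, N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics* 182, 2015.
20. R. A. Moser, G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM* 57, 2010.
21. E. Mossel. Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis* 19, 2010. Numbering as in arXiv:math/0703683.
22. P. Raghavendra, D. Steurer. Graph expansion and the unique games conjecture. *STOC*, 2010.
23. P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. *CCC*, 2012.
24. D. B. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming* 62, 1993.
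25. D. B. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.
26. H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics* 28, 1975.
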